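\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}

\title{The Complexity of Identifiable Complete Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complete dictionary learning asks for a factorization $M=DB$ in which $D$ is an
invertible $r\times r$ matrix and every column of $B$ has at least $\ell$ zeros.
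Cohen and Gillis proved that very few zeros, even one per column, determine the
factorization when each hyperplane of $D$ contains about $r^2/\ell$ data points in
general position. Their algorithm is an exhaustive search. We study how many zeros
are needed to compute the factorization. We first show that, for every
$\ell\le r^{1-\gamma}$ with $\gamma>0$ fixed, instances satisfying their condition
are at least as hard as Learning With Errors, even when both factors are
nonnegative. A polynomial-time version of their theorem would therefore give quantum
polynomial-time algorithms for worst-case lattice problems. We then show that any
fixed proportion of randomly placed zeros, however small, allows exact recovery in
polynomial time. Here the dictionary is arbitrary, and the nonzero values are
deterministic: they need only be generic, well scaled within each row, and of
bounded covariance. No independence or symmetry of the values is required.
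\end{abstract}

\section{Introduction}

Dictionary learning is used to separate sources and to extract features that are
then interpreted. For this purpose the factorization must be unique, and one must be
able to find it. The two requirements have mostly been studied in different regimes.
Provable algorithms usually need coefficients that are mostly zero, or
independent~\cite{SWW,SQW,BKS15}. Uniqueness needs much less. Cohen and
Gillis~\cite{CG} proved it for deterministic coefficients of which only 10\% vanish,
and even for a single zero per data point. This dense regime includes sparse
nonnegative matrix factorization (NMF) with data on the facets of a simplicial cone.

The subject of this paper is whether so few zeros can be exploited efficiently.
Existing NP-hardness results~\cite{Til,RTL,Vav} do not answer this question, since
they do not impose the identifiability condition of~\cite{CG}. That condition is a
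strong one. It says that a wrong hyperplane explains only a small fraction of the
points that witness a correct one, and one might hope that such instances are easy.

In Section~\ref{sec:form} we define the models, review earlier work and illustrate
the main ideas. In Section~\ref{sec:hard} we prove Theorem~\ref{thm:hard}: when the
proportion of zeros is polynomially small, the instances covered by the theorem of
Cohen and Gillis are at least as hard as Learning With Errors (LWE). This holds with
nonnegative factors. With one zero per column, it holds for any polynomial number of
points in general position on each hyperplane. In Section~\ref{sec:alg} we prove
Theorem~\ref{thm:alg}: when a fixed proportion of the entries are set to zero at
random, the dictionary can be recovered exactly in polynomial time, for generic
values taken anywhere in a large deterministic class. We also show that in this
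second model the degree of the polynomial must grow as the proportion decreases,
unless parities can be learned with noise. Section~\ref{sec:conc} lists what remains
open.

\section*{Notations}

The $i$th column of $M$ is $m_i$, the $j$th unit vector is $e_j$, $\|\cdot\|$ is the
Euclidean or spectral norm, and $\circ$ is the entrywise product. Points of a
hyperplane of $\R^r$ are in \emph{general position} if any $r-1$ of them are linearly
independent. Auxiliary symbols introduced in Sections~\ref{sec:hard}
and~\ref{sec:alg} are local to those sections.

\section{Formalism, previous results and geometric intuition}\label{sec:form}

We use the model called low-rank sparse component analysis (LRSCA) in~\cite{CG}.
After restricting to the column space of $M$, it reads
\begin{equation}\label{eq:model}
M=DB\in\R^{r\times n},\quad D\in\R^{r\times r},\quad \rank(M)=r,\quad
\text{each column of $B$ has at least $\ell$ zeros.}
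\end{equation}
The \emph{hyperplanes of $D$} are the $r$ subspaces spanned by all but one of its
columns. Their normals are the rows of $D^{-1}$. A decomposition is
\emph{essentially unique} if it is unique up to permuting and scaling the columns
of~$D$.

\subsection{Two sets of assumptions}

Cohen and Gillis~\cite[Theorem~1]{CG} proved that \eqref{eq:model} is essentially
unique if
\begin{equation}\label{eq:CG}
\text{each hyperplane of $D$ contains }
N(r,\ell):=\Big\lfloor \frac{r(r-2)}{\ell}\Big\rfloor+1
\text{ columns of $M$ in general position.}
\end{equation}
Indeed, these columns have more than $r(r-2)$ incidences with the hyperplanes of any
other decomposition, so one of those hyperplanes contains $r-1$ of them. Our hardness
result holds under exactly this condition. Our algorithm uses the following model,
in which only the positions of the zeros are random.

\begin{definition}\label{def:reg}
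Let $K\ge1$. A matrix $V\in\R^{r\times n}$ is \emph{$K$-regular} if
\begin{enumerate}[(R1)]
\item $\frac1n\sum_i\exp(V_{ji}^2)\le2$ for every row $j$;
\item for every $\delta\ge n^{-1/2}$, each row has at most $K\delta n$ entries of
absolute value less than $\delta$;
\item the empirical covariance matrix of the columns has norm at most $K$.
\end{enumerate}
Let $0<\alpha\le1/2$. In the \emph{random-zero model}, $M=DB$ with $D$ invertible and
$B=\Omega\circ V$. Here $V$ is a fixed $K$-regular matrix, and $\Omega$ has
independent entries in $\{0,1\}$ with
$\Pr(\Omega_{ji}=0)=\alpha_j\in[\alpha,1-\alpha]$.
\end{definition}

Row scalings can be absorbed in $D$, so regularity is only needed for some scaling of
the rows of $V$. The only condition that links different rows is (R3). It concerns
centered second moments, so nonnegative matrices are allowed.

\subsection{State-of-the-art results}

\paragraph{Hardness.}
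Dictionary learning~\cite{Til,RTL} and exact NMF~\cite{Vav} are NP-hard in general.
Hardt and Moitra~\cite{HM} find a hyperplane that contains more than a fraction
$1-1/r$ of the points, and give evidence, based on small-set expansion, that the
analogous threshold for subspaces cannot be improved. Lattice problems have long been
known to hide families of parallel hyperplanes~\cite{AD}; see~\cite{BRST} for
consequences in learning. This is our starting point. However, \eqref{eq:model}
requires hyperplanes with independent normals, and \eqref{eq:CG} requires exact
general position on every one of them. We know of no earlier hardness result
under~\eqref{eq:CG}.

\paragraph{Algorithms.}
Spielman, Wang and Wright~\cite{SWW} recover $D$ from random coefficients with
$O(\sqrt r)$ nonzeros per column. Sun, Qu and Wright~\cite{SQW} allow a constant
density of independent Gaussian values. Independent component analysis~\cite{GVX}
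allows dense coefficients, provided that they are independent. The sum-of-squares
algorithms of~\cite{BKS15,MSS} allow some dependence, but assume that non-square
moments vanish and that mixed moments are small. In the random-zero model the first
assumption can fail, and the second is a small-density condition. Awasthi and
Vijayaraghavan~\cite{AV} study a model opposite to ours, with random values and
largely arbitrary supports. Finally, list-decodable subspace recovery~\cite{BK} needs
a certificate that the inliers are anti-concentrated. Such certificates are obtained
in~\cite{BKRTV}, in quasi-polynomial time, for anti-concentrated laws with almost
$k$-wise independent coordinates. Regular matrices need have neither property.

\subsection{Examples}

\begin{example}[From an ambiguous equation to independent hyperplanes]
Suppose that $s$ is unknown, and that we know $a^Ts\in\{c_1,c_2\}$. For any weights
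$g_1,g_2$, the point $(g_1a,\,g_1c_1,\,g_2a,\,g_2c_2)$ is orthogonal to $(-s,1,0,0)$
or to $(0,0,-s,1)$. We have placed it on one of two independent hyperplanes without
knowing either. Ordering $c_1,c_2$ at random balances the two hyperplanes, and random
weights spread the points within them. An LWE sample is an ambiguous equation of this
kind, with polynomially many candidates.
\end{example}

\begin{example}[Strongly dependent values]
For a prime $n>2r$, the matrix $V_{ji}=\frac12\cos(2\pi ij/n)$ is $4$-regular,
although every row is a function of the first one.
\end{example}

\begin{example}[Decoys]
Let $V$ be a tiny generic perturbation of the matrix with all entries $1/2$, and let
$\alpha_j=0.1$. A row of $B$ vanishes on about 10\% of the columns, whereas the
difference of two rows nearly vanishes on about 82\% of them. Approximate sparsity
thus favours wrong hyperplanes. Our algorithm lists all approximate candidates, makes
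them exact, and only then counts zeros.
\end{example}

\section{Hardness of identifiable LRSCA}\label{sec:hard}

\subsection{Definitions and properties}

\begin{definition}
In \emph{bounded LWE} with dimension $\kappa$ and modulus $q$, the task is to find a
secret $s\in\{0,\dots,2\kappa\}^\kappa$ from independent samples $(a,y)$. The vector
$a$ is uniform in $\{0,\dots,q-1\}^\kappa$, and $y=a^Ts+e \bmod q$, where $e$ is an
independent random integer with $|e|\le\kappa$.
\end{definition}

Let $q>4\kappa$ be a prime bounded by a polynomial in $\kappa$.
Regev~\cite[Theorem~1.1]{Reg} proved the following. If a secret in
$\mathbb Z_q^\kappa$ can be found efficiently when $e$ is a rounded Gaussian of width
$3\sqrt\kappa$, then the lattice problems GapSVP and SIVP can be approximated within
$\widetilde O(q\sqrt\kappa)$ in quantum polynomial time, in the worst case.
By~\cite[Lemma~2]{ACPS}, the entries of the secret may be assumed to follow the law
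of $e$. Errors and secret entries then lie in $[-\kappa,\kappa]$ except with
exponentially small probability, and we can add $\kappa$ to each entry of the secret
by adjusting $y$. Hence a polynomial-time algorithm for bounded LWE has the same
consequence.

Condition~\eqref{eq:CG} leaves little freedom when $\ell>1$. Each point has $\ell-1$
further zeros, yet no other hyperplane may contain more than $r-2$ of the points. The
first lemma provides suitable positions for these zeros.

\begin{lemma}\label{lem:design}
Let $2(\ell-1)\le r'\le N$ and $N(\ell-1)\le r'(r-2)$. One can construct subsets
$Z_1,\dots,Z_N$ of a set of size $r'$, each of size $\ell-1$, such that
\[
|J|\le r-1-\Big|\bigcap_{i\in J}Z_i\Big|\qquad\text{whenever }1\le|J|\le r-1 .
\]
\end{lemma}

\begin{proof}
Work on a cycle of length $r'$. Let the first $r'$ sets be all the intervals of
length $\ell-1$, and let the others be such intervals laid end to end. Each element
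lies in at most $\lceil N(\ell-1)/r'\rceil\le r-2$ sets. There is nothing to prove if
$S=\bigcap_{i\in J}Z_i$ is empty. Otherwise let $x$ and $x'$ be the first and last
elements of $S$ in an interval that contains it. Since $2(\ell-1)\le r'$, the
intervals ending at $x,\dots,x'-1$ contain $x$ but not $x'$. There are at least
$|S|-1$ of them, so $|J|\le r-2-(|S|-1)$.
\end{proof}

A \emph{random combination} of given vectors will mean a linear combination with
independent coefficients, uniform in $\{1,\dots,4^N\}$.

\begin{lemma}\label{lem:rado}
Let $E_1,\dots,E_N$ be subspaces with $\dim\sum_{i\in J}E_i\ge|J|$ whenever
$|J|\le r-1$. For each $i$, take a random combination of a generating set of $E_i$.
With probability at least $1-r2^{-N}$, any $r-1$ of these $N$ vectors are independent.
\end{lemma}

\begin{proof}
Fix $J$ of size $r-1$. By Rado's theorem~\cite{Rado}, the dimension condition implies
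that one can choose independent vectors, one in each $E_i$ with $i\in J$. Hence some
minor is a nonzero polynomial of degree $r-1$ in the coefficients. By the
Schwartz--Zippel lemma, it vanishes with probability at most $r4^{-N}$. There are at
most $2^N$ sets $J$.
\end{proof}

\subsection{Main hardness result}

Fix $\kappa\ge2$, $\ell\ge1$ and $r\ge25\kappa^5\ell$. Let $N=N(r,\ell)$; when
$\ell=1$, any larger $N$ is also allowed. Let $q\ge128N^3$, and put
\[
t=2\kappa^2(2\kappa+1),\qquad h=\tbinom{\kappa+3}{2}-1,\qquad r'=r-th-1 .
\]
Then $2h\le t\le r\le N$ and $r/\ell\ge2th+2$, so that $2\ell\le r/2\le r'$. Moreover
\[
N(\ell-1)\le (r-2)(r-r/\ell)+\ell-1\le r'(r-2).
\]
Thus Lemma~\ref{lem:design} applies.

The \emph{candidates} of a sample $(a,y)$ are the $t$ integers in $[0,2\kappa^2q)$
that are congruent modulo $q$ to one of $y-\kappa,\dots,y+\kappa$. Exactly one of
them is the integer $a^Ts$. Let $\Phi(a,c)\in\R^h$ list the monomials of degree one
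and two in $(a,c)\in\R^{\kappa+1}$, with $c^2$ last. Linear forms on $\R^h$ are then
polynomials of degree at most two \emph{without constant term}. The secret is encoded
in the form
\[
Q(a,c)=(c-a^Ts)\,(c-a^Ts-\tfrac12).
\]
Its last coefficient is $1$, and the others are at most $8\kappa^2$ in absolute
value. For a candidate $c$,
\begin{equation}\label{eq:sign}
Q(a,c)\text{ and }Q(a,c+\tfrac12)\text{ are both zero if $c=a^Ts$, and both positive otherwise.}
\end{equation}

Split the coordinates of $\R^r$ into $t$ blocks of length $h$ and $r'+1$
\emph{padding} coordinates. The last coordinate of each block is called
\emph{hidden}, and the other $r-t$ coordinates are called \emph{plain}. We define two
unit triangular matrices that preserve all plain coordinates. In each block, $W$
replaces the hidden coordinate by the value of the form $Q$, while $T$ adds to it
$8\kappa^2$ times the sum of the other coordinates of the block. The matrix $T$ does
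not depend on $s$, and
\begin{equation}\label{eq:pos}
WT\ge0,\qquad TW^{-1}\ge0\qquad\text{entrywise.}
\end{equation}

\begin{algorithm}[ht]
\caption{From LWE samples to an identifiable matrix}\label{alg:red}
\begin{enumerate}[1/]
\item Place $Z_1,\dots,Z_N$ on $r'$ padding coordinates. For each $i\le N$, draw a
batch of $tN$ samples. For each sample $(a,y)$ of batch $i$, list its candidates
$c_1,\dots,c_t$ in uniformly random order. Create one column as a random combination
of the vectors $\Phi(a,c_l)$ and $\Phi(a,c_l+\frac12)$ placed in block $l$, for
$1\le l\le t$, and of the vectors $e_p$, for the padding coordinates $p\notin Z_i$.
\item For each plain coordinate $j$, place $Z_1,\dots,Z_N$ on $r'$ padding
coordinates other than $j$. For each $i\le N$, create one column as a random
combination of the vectors $Te_p$, for all coordinates $p\notin Z_i\cup\{j\}$.
\item Collect all the columns in $M_0$, and return $M=TM_0$.
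\end{enumerate}
\end{algorithm}

The \emph{label} of a sample in Algorithm~\ref{alg:red} is the index $j$ with
$c_j=a^Ts$. It is uniform and independent of $a$. Except with probability
$tNe^{-N}$, every batch contains every label. In that case let $I_j$ consist of the
first sample with label $j$ in each batch, so that $|I_j|=N$. Write $H_{jl}=\R^h$ for
$l\ne j$, and let $H_{jj}$ be the kernel of the form $Q$.

\begin{lemma}\label{lem:span}
With probability at least $1-t^22^{-t}$, the following holds for all $j,l\le t$. For
any $t$ samples of $I_j$, their vectors $\Phi(a,c_l)$ and $\Phi(a,c_l+\frac12)$ span
$H_{jl}$.
\end{lemma}

\begin{proof}
Condition on the labels. The samples remain independent, and each $a$ remains
uniform. The vectors lie in $H_{jl}$ by~\eqref{eq:sign}. The integer $u=c_l-a^Ts$ is
zero exactly when $l=j$. It satisfies $|u|<2\kappa^2q$ and is congruent modulo $q$ to
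an element of $[-2\kappa,2\kappa]$. So it belongs to a fixed set of at most $4t$
integers.

Fix a linear form $R$ that does not vanish identically on $H_{jl}$, and a possible
value of $u$. At least one of the polynomials
\[
a\mapsto R(a,a^Ts+u),\qquad a\mapsto R(a,a^Ts+u+\tfrac12)
\]
is nonzero. Otherwise $R$ would be a nonzero multiple of
$(c-a^Ts-u)(c-a^Ts-u-\frac12)$. As $R$ has no constant term, this would force $u=0$.
Then $l=j$ and $R$ is a multiple of $Q$, which is excluded. By the Schwartz--Zippel
lemma and a union bound over $u$, the form $R$ kills both vectors of a sample with
probability at most $\pi=8t/q\le(4N)^{-2}$. The same bound therefore holds for the
event that both lie in any fixed proper subspace of $H_{jl}$.

Reveal $t$ given samples one at a time. If they do not span $H_{jl}$, then at least
$t-h\ge t/2$ of them fall in the span of their predecessors, and that span is proper.
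This has probability at most $2^t\pi^{t/2}\le(2N)^{-t}$. There are at most $t^2N^t$
choices of $j$, $l$ and the samples.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\kappa\ge2$, $\ell\ge1$ and $r\ge25\kappa^5\ell$. Let $N=N(r,\ell)$, or any
larger integer if $\ell=1$, and let $q\ge128N^3$. From at most $N^3$ bounded LWE
samples, Algorithm~\ref{alg:red} computes a rational matrix $M$ in time polynomial in
$N$ and $\log q$. With probability at least $0.99$:
\begin{enumerate}[(i)]
\item $M$ has a decomposition~\eqref{eq:model} with $D\ge0$ and $B\ge0$, in which each
hyperplane of $D$ contains $N$ columns of $M$ in general position;
\item the secret can be computed in polynomial time from any
decomposition~\eqref{eq:model} of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $D=TW^{-1}$ and $B=WM_0$. Both are nonnegative, by \eqref{eq:sign}
and~\eqref{eq:pos} and because $a$ and the candidates are nonnegative. A column of $B$
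from step~1 vanishes on $Z_i$ and on the hidden coordinate of its label. A column from
step~2 vanishes on $Z_i\cup\{j\}$. Hence every column has at least $\ell$ zeros.

We check the hypothesis of Lemma~\ref{lem:rado} on each hyperplane, where $E_i$ is the
span of the vectors combined to form the $i$th column. Let $1\le|J|\le r-1$. For a
plain coordinate, the columns of step~2 satisfy
\begin{equation}\label{eq:dim}
\dim\sum_{i\in J}E_i=r-1-\Big|\bigcap_{i\in J}Z_i\Big|\ge|J|
\end{equation}
by Lemma~\ref{lem:design}. For the hidden coordinate of block $j$, use the samples
$I_j$. Each $E_i$ is the direct sum of a nonzero subspace of every block and of a
subspace of the padding. So $\dim E_i\ge t$, which settles the case $|J|<t$. If
$|J|\ge t$, then by Lemma~\ref{lem:span} the blocks contribute $th-1$ dimensions, and
\eqref{eq:dim} holds again. Lemma~\ref{lem:rado} gives general position on all $r$
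hyperplanes, and in particular $\rank(M)=r$. The total probability of failure is at
most $tNe^{-N}+t^22^{-t}+r^22^{-N}<0.01$. This proves~(i).

By~\eqref{eq:CG}, the decomposition is essentially unique. For any decomposition
$(D',B')$, the rows of $D'^{-1}T$ are therefore those of $W$, up to order and scaling.
The only row that involves the first hidden coordinate gives $Q$, and the coefficient
of $a_ic$ in $Q$ is $-2s_i$.
\end{proof}

\begin{corollary}\label{cor:hard}
Fix $\gamma>0$ and an efficiently computable function $\ell(r)$ with
$1\le\ell(r)\le r^{1-\gamma}$. Suppose that a randomized polynomial-time algorithm
solves~\eqref{eq:model} on every rational input that has nonnegative factors
satisfying~\eqref{eq:CG}. Then GapSVP and SIVP can be approximated within a polynomial
factor in quantum polynomial time. For $\ell=1$, the same holds if $N(r,\ell)$ is
replaced by $r^c$ for any fixed integer $c\ge2$.
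\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hard} with $r=\lceil(25\kappa^5)^{1/\gamma}\rceil$ and a prime
$q\in[128N^3,256N^3]$. All sizes are polynomial in $\kappa$, so the results
of~\cite{Reg,ACPS} recalled above apply.
\end{proof}

\subsubsection{Range of Theorem~\ref{thm:hard}}

The LWE dimension is of order $(r/\ell)^{1/5}$, so it depends only on the proportion
of zeros. For instance, a polynomial-time algorithm for $\ell\approx r/(\log r)^c$
would solve LWE with modulus and running time $\exp(O(\kappa^{5/c}))$. The reduction
gives nothing when $\ell/r$ is constant, and we now turn to that case.

\section{Recovery with a fixed proportion of zeros}\label{sec:alg}

We work in the random-zero model with $r\ge2$ and with $K$ and $\alpha$ known. Running
times are counted in real arithmetic. Semidefinite programs, linear programs and
eigenvalue problems of polynomial size are treated as polynomial-time operations.

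The Littlewood--Offord phenomenon says that $w^Tb$ cannot often vanish if much of the
norm of $w$ is carried by small entries. We prove a version of this fact for a
semidefinite relaxation, by a discrete integration by parts as in Stein's method. We
then round the relaxation without knowing the basis in which $w$ is sparse. The
rounding builds on polynomial reweighting~\cite{BKS17,BKRTV} and on Gaussian
contractions~\cite{MSS}, and it needs only constant degree.

\subsection{Definitions and properties}

Put $A=6K/\alpha\ge12$, and define in this order
\begin{gather*}
\delta=A^{-5},\quad \rho=A^{-8},\quad \varepsilon=\frac{\rho^4}{12},\quad
\eta=\frac{\varepsilon}{16A^2},\quad L=\frac{A^{10}}{\eta},\quad
d=\lceil A^2L^2\rceil,\quad \mu=\lceil A^2L^4\rceil,\\
\tau=\frac{A}{\sqrt{2\mu}}\le L^{-2},\quad \lambda=\frac{\eta\tau}{A^2},\quad
\beta=\frac{\eta\lambda^2}{2A^4},\quad h=2\lceil\beta^{-2}\rceil,\quad d_0=2d+8\mu+2 .
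\end{gather*}
All these numbers and their inverses are $A^{O(1)}$.

We write $\En$ for the average over the $n$ columns, and $\E$ for the expectation of
this average over $\Omega$. Inside such averages, $m,b,v,\omega$ are the current
columns of $M,B,V,\Omega$, and $b_j,v_j,\omega_j$ are entries of $b,v,\omega$. After
multiplying $M$ and $D$ by $(MM^T/n)^{-1/2}$, we may assume that $\En mm^T=I$. To a
vector $x\in\R^r$ we associate
\[
w=D^Tx,\qquad Y=x^Tm=w^Tb,\qquad z=z(x)=(w,\;w^T\E b)\in\R^{r+1}.
\]
Thus $\En Y^2=\|x\|^2$. The algorithm only uses $x$ and $Y$. We look for the unit
vectors $x^{(j)}$ whose $w$ is a positive multiple of $e_j$.

Let $F$ be the Taylor polynomial of degree $d$ at $0$ of
\[
F_0(y)=\int_0^y\Big(\frac{\sin(Ls/4)}{Ls/4}\Big)^2ds .
\]
We have $F_0'\ge0$, $F_0'(0)=1$ and $|F_0|\le2\pi/L$. Since
$F_0'(y)=\int_{-1}^1(1-|s|)\cos(Lsy/2)\,ds$, we also have $|F_0^{(k)}|\le(L/2)^{k-1}$
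for $k\ge1$. The following polynomial system in $x$ expresses that $Y$ often vanishes:
\begin{equation}\label{eq:sys}
\|x\|^2=1,\qquad \En F'(Y)\ge\frac\alpha4,\qquad
\En F^{(k)}(Y)^2\le64L^{2k-2}\quad(0\le k\le d).
\end{equation}
For the analysis, let $\chi_j$ be the indicator of $\delta\le|v_j|\le1/\delta$, and put
\begin{gather*}
\nu_j=(1-2\omega_j)v_j,\qquad
\zeta_j=\chi_j\,\frac{\omega_j-(1-\alpha_j)}{\alpha_j(1-\alpha_j)\,v_j}
\quad(\zeta_j=0\text{ if }\chi_j=0),\\
R_j(w)=\En\Big[\zeta_jF(Y)-\sum_{k=1}^d\frac{w_j^k}{k!}\,\chi_j\nu_j^{k-1}F^{(k)}(Y)\Big].
\end{gather*}
The next lemma contains every use that we make of the randomness of $\Omega$.

\begin{lemma}\label{lem:spread}
There is an absolute constant $C$ such that, if $n\ge r^{A^C}$, the following hold
with probability at least $1-1/r$.
\begin{enumerate}[(a)]
\item Each row of $\Omega$ has at least $\alpha n/2$ zeros. For $j\ne l$, at least $r$
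columns have $\omega_j=0$ and $\omega_l=1$.
\item $A^{-2}\|z\|^2\le\En Y^2\le A^2\|z\|^2$ for all $w$.
\item $\En\zeta\zeta^T\preceq A^{12}I$, and the absolute values of all the
coefficients of $R_1,\dots,R_r$ sum to at most $A^{-d-1}/L$.
\item $\En[(1-\omega_j)|Y|]\ge A^{-2}\|z\|$ for all $j$ and all $w$ with $w_j=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first compute expectations. By (R1), $\En v_j^2\le1$. By (R2), at least half of
the entries of each row are at least $1/(2K)$ in absolute value. With
$\Theta=\diag(1-\alpha_j)$,
\[
\E Y^2=z_{r+1}^2+w^T\Theta\Cov(v)\Theta w+\sum_j\alpha_j(1-\alpha_j)w_j^2\,\En v_j^2 .
\]
By (R3), this lies between $2A^{-2}\|z\|^2$ and $\frac12A^2\|z\|^2$. In each column the
$\zeta_j$ are independent, centered and bounded by $1/(\alpha\delta)\le A^6/6$, so
$\E\zeta\zeta^T\preceq A^{12}I/36$.

Next, let $Y^1$ and $Y^0$ be the values of $Y$ when $\omega_j$ is set to $1$ and to
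$0$. Averaging $\zeta_jF(Y)$ over $\omega_j$ gives $\chi_j(F(Y^1)-F(Y^0))/v_j$. By
Taylor's formula at $Y$, this equals the sum over $k$ in the definition of $R_j$, for
either value of $\omega_j$. Hence every coefficient of $R_j$ has expectation zero.

The frequencies in (a), the entries of $\En bb^T$ and $\En\zeta\zeta^T$, and the
coefficients of the $R_j$ are $r^{A^{O(1)}}$ averages of $n$ independent variables. By
(R1) and H\"older's inequality, a monomial of degree at most $d$ in $v$ has mean
square at most $2\,d!$. So each average has variance at most $2^{A^{O(1)}}/n$, and
Chebyshev's inequality gives (a), (b) and (c).

For (d), note that $\E|Y|\ge|z_{r+1}|$. Let $Y'$ be obtained from an independent copy
$\omega'$ of $\omega$ in the same column. The variables $\omega_l-\omega_l'$ are
independent, symmetric, and nonzero with probability at least $\alpha$. The
inequalities of Khintchine and Jensen give
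\[
\E|Y|\ge\tfrac12\E|Y-Y'|\ge\tfrac1{2\sqrt2}\,\E\|(\omega-\omega')\circ v\circ w\|
\ge\frac{\alpha\|w\|}{8\sqrt2K}.
\]
If $w_j=0$, it follows that
$\E[(1-\omega_j)|Y|]=\alpha_j\E|Y|\ge\alpha^2\|z\|/(16K)\ge2A^{-2}\|z\|$. By
symmetrization and contraction~\cite{LT}, the expected supremum over $\|w\|\le1$ of
$|(\En-\E)[(1-\omega_j)|Y|]|$ is at most $4\sqrt{r/n}$. Markov's inequality and a
union bound over $j$ finish the proof.
\end{proof}

From now on we assume (a)--(d). In particular $M$ has rank $r$, and
$\|x\|/A\le\|z\|\le A\|x\|$.

\begin{lemma}\label{lem:feas}
Every $x^{(j)}$ satisfies~\eqref{eq:sys}.
\end{lemma}

\begin{proof}
At $x^{(j)}$ we have $Y=b_j/\sigma_j$, where $\sigma_j^2=\En b_j^2\in[A^{-2},1]$.
Taylor's theorem gives
\[
|F^{(k)}(y)-F_0^{(k)}(y)|\le2^{-d}L^{k-1}e^{L|y|}\qquad(0\le k\le d).
\]
Since $2L|Y|\le v_j^2+A^2L^2$, condition (R1) yields
$2^{-d}(\En e^{2L|Y|})^{1/2}\le2^{-d}\sqrt2\,e^{d/2}\le\alpha/4$. The upper bounds
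in~\eqref{eq:sys} follow from the bounds on $F_0^{(k)}$. The lower bound follows from
$\En F_0'(Y)\ge\alpha/2$, which holds by~(a).
\end{proof}

\begin{definition}
A \emph{pseudo-expectation} of even degree $\Delta$ for~\eqref{eq:sys} is a linear
functional $\pE$ on the polynomials in $x$ of degree at most $\Delta$ such that
$\pE1=1$ and, whenever the degrees allow,
\[
\pE[(\|x\|^2-1)f]=0,\qquad \pE f^2\ge0,\qquad \pE[gf^2]\ge0
\]
for all polynomials $f$ and all inequalities $g\ge0$ of the system. Further
inequalities can be added to the system in the same way.
\end{definition}

Finding $\pE$ is a semidefinite program with $r^{O(\Delta)}$ variables, and evaluation
at any solution of the system is feasible. We use three standard facts.
\begin{itemize}
\item The Cauchy--Schwarz inequality holds for $\pE$ and for $\pE\En$. In particular
$\|\pE x\|\le1$.
\item If $\pE f^2=1$, the \emph{reweighting} $\pE[f^2\,\cdot\,]$ is a
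pseudo-expectation of degree $\Delta-2\deg f$ for the same system.
\item Since $A^2\|x\|^2-\|z\|^2$ is a sum of squares, we have $\pE\|z\|^2\le A^2$ and
$\pE[z_j^2f^2]\le A^2\pE f^2$. By the Markov--Luk\'acs theorem, $\pE$ is then
nonnegative on the polynomials in $z_j$ that are nonnegative on $[-A,A]$. By convex
separation, there is a probability measure $P_j$ on $[-A,A]$ with
$\pE g(z_j)=\int g\,dP_j$ for all $g$ of degree at most $\Delta$.
\end{itemize}

\subsection{Main recovery result}

The first step shows that every pseudo-expectation is nearly sparse in the unknown
basis.

\begin{lemma}\label{lem:LO}
Every pseudo-expectation of degree at least $d_0$ for~\eqref{eq:sys} satisfies
\[
\sum_{j=1}^{r+1}\int_{|s|\le\tau}s^2\,dP_j\le\eta,\qquad
\sum_{j=1}^{r+1}\int_{|s|>\tau}|s|\,dP_j\le\frac{A^2}{\tau}.
\]
\end{lemma}

\begin{proof}
The second bound follows from $\pE\|z\|^2\le A^2$. For the first, let
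$\psi(s)=(1-s^2/A^2)^\mu$. Then $\psi(s)^2\le e^{-s^2/\tau^2}$ on $[-A,A]$, and
$\psi(s)^2\ge1/4$ on $[-\tau,\tau]$. For $j\le r$, put
\[
q_j=w_j\psi(w_j),\qquad \phi_j=w_j\psi(w_j)^2,\qquad S=\sum_{j\le r}\pE q_j^2 .
\]
The sum to be bounded is at most $4S+\tau^2$. Multiply the definition of $R_j$ by
$\phi_j$, sum over $j$ and apply $\pE$:
\begin{multline}\label{eq:stein}
\sum_j\pE\En[q_j^2\chi_jF'(Y)]
=\pE\En[(\phi^T\zeta)F(Y)]-\sum_j\pE[\phi_jR_j]\\
-\sum_j\sum_{k=2}^d\frac1{k!}\,\pE\En[\phi_jw_j^k\chi_j\nu_j^{k-1}F^{(k)}(Y)].
\end{multline}

\emph{The left side.} By (R1) and (R2), $\En(1-\chi_j)\le K\delta+\delta^2\le2K\delta$.
Using~\eqref{eq:sys} and Cauchy--Schwarz,
\[
\pE\En[q_j^2\chi_jF'(Y)]\ge\big(\tfrac\alpha4-8\sqrt{2K\delta}\big)\pE q_j^2
\ge\tfrac\alpha8\,\pE q_j^2 .
\]

\emph{The right side.} We have $\sum_j\pE\phi_j^2\le\sum_j\pE w_j^2\le A^2$. By (c),
\eqref{eq:sys} and Cauchy--Schwarz, the first term is at most $8A^7/L$ in absolute
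value. For a monomial $g$ of degree at most $d$ in $w$, we have
$|\pE[\phi_jg]|\le(\pE\phi_j^2\,\pE g^2)^{1/2}\le A^{d+1}$. So by (c) the second term
is at most $1/L$. For the third term, use
\[
s^{2k}\psi(s)^4\le(k-1)!\,\tau^{2k-2}s^2\qquad(|s|\le A),
\]
and apply Cauchy--Schwarz to the factors $w_j^k\psi(w_j)^2\chi_j\nu_j^{k-1}$ and
$w_jF^{(k)}(Y)$. The summand of index $(j,k)$ is at most
$8(L\tau/\delta)^{k-1}\pE w_j^2$ in absolute value. Since
$L\tau/\delta\le A^5/L\le1/2$, these summands total at most $16A^7/L$.

All polynomials used have degree at most $d_0$. Thus \eqref{eq:stein} gives
$\alpha S/8\le25A^7/L$, and $4S+\tau^2\le A^{10}/L=\eta$.
\end{proof}

Sparsity implies that a reweighting of constant degree concentrates near one vector.

\begin{lemma}\label{lem:rew}
For every pseudo-expectation of degree $d_0+2h$ for~\eqref{eq:sys}, there is a
polynomial $f$ of degree at most $h$ with $\pE f^2=1$ and
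$\|\pE[f^2x]\|^2\ge1-\varepsilon$.
\end{lemma}

\begin{proof}
Let $\pE$ have degree at least $d_0$, let $u=\pE x$, and suppose that
$\|u\|^2<1-\varepsilon$. We show that reweighting by the square of a quadratic
polynomial can increase $\|u\|^2$ by $\beta^2$. The lemma follows by repeating this at
most $h/2$ times.

\emph{A fourth moment is large.} Let $\bar z=z(u)$. Then
$\pE\|z-\bar z\|^2\ge A^{-2}\pE\|x-u\|^2>\varepsilon/A^2=16\eta$. Under $P_j$, write
$s-\bar z_j=y+y'$, where $y$ and $y'$ are the centered versions of
$s\mathbf 1_{|s|>\tau}$ and $s\mathbf 1_{|s|\le\tau}$. If $|y+y'|\le\lambda$, then
$(y+y')^2\le\lambda|y|+\frac12(y+y')^2+\frac12y'^2$. In all cases, therefore,
\[
(y+y')^2\le\lambda^{-2}(y+y')^4+2\lambda|y|+y'^2 .
\]
Integrate, sum over $j$ and use Lemma~\ref{lem:LO}. This gives
$16\eta\le\lambda^{-2}\sum_j\pE(z_j-\bar z_j)^4+5\eta$. Hence $\xi=(z-\bar z)/(2A)$
satisfies $\sum_j\pE\xi_j^4\ge\beta$.

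\emph{A partition of unity.} Modulo $\|x\|^2-1$, we have
$4-\|x-u\|^2=\|x+u\|^2+2(1-\|u\|^2)$. Also, $\|x-u\|^2-4\|\xi\|^2$ is a sum of
squares. So $1-\|\xi\|^2$ is a sum of squares of affine functions modulo $\|x\|^2-1$.
Put $g_{j,\pm}=\frac12\xi_j(1\pm\xi_j)$. Then
\[
1-\sum_{j,\pm}g_{j,\pm}^2=\tfrac12(1-\|\xi\|^2)(2+\|\xi\|^2)+\tfrac12\sum_{j\ne l}\xi_j^2\xi_l^2 .
\]
We can thus complete the $g_{j,\pm}$ to a finite family $(g_a)$ of polynomials of
degree at most two with $\sum_ag_a^2=1$ modulo $\|x\|^2-1$. Let $p_a=\pE g_a^2$ and
$u_a=\pE[g_a^2x]/p_a$. Indices with $p_a=0$ can be dropped, since then
$\pE[g_a^2x]=0$ by Cauchy--Schwarz. We have $\sum_ap_a=1$ and $\sum_ap_au_a=u$. Since
$\xi_j^4=(g_{j,+}^2-g_{j,-}^2)\xi_j$ and $|\pE[g_a^2\xi_j]|\le p_a\|u_a-u\|$, we get
$\beta\le\sum_ap_a\|u_a-u\|$. Consequently
\[
\sum_ap_a\|u_a\|^2=\|u\|^2+\sum_ap_a\|u_a-u\|^2\ge\|u\|^2+\beta^2,
\]
and some $g_a$ gives the required increase.
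\end{proof}

The polynomial of Lemma~\ref{lem:rew} is defined in terms of the unknown basis. A
random eigenvalue problem finds one that is almost as good.

\begin{lemma}\label{lem:round}
Let $\pE$ be as in Lemma~\ref{lem:rew}, and let $g\in\R^r$ be a standard Gaussian
vector. Let $f$ maximize $\pE[f^2\,g^Tx]$ among the polynomials of degree at most $h$
with $\pE f^2=1$. With probability at least $r^{-O(h/\varepsilon^2)}$, we have
$\|\pE[f^2x]\|\ge1-2\varepsilon$.
\end{lemma}

\begin{proof}
Give the polynomials of degree at most $h$ the inner product $\pE[ff']$, and quotient
by its null space. The resulting space has dimension $H\le(r+1)^h$. For $a\in\R^r$,
define a symmetric operator $X(a)$ by $\langle f,X(a)f'\rangle=\pE[ff'\,a^Tx]$. By
Cauchy--Schwarz it is well defined, and $\|X(a)f\|^2\le\pE[f^2(a^Tx)^2]$. Hence
$\sum_iX(a_i)^2\preceq I$ for any orthonormal vectors $a_i$. The maximizer $f$ is a
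top eigenvector of $X(g)$.

Take $f_*$ from Lemma~\ref{lem:rew}, and put $u_*=\pE[f_*^2x]$ and $a=u_*/\|u_*\|$.
Write $g=\theta a+g'$ with $g'\perp a$, and let $\Lambda=\sqrt{2\ln(4H)}$. The tail
bound for matrix Gaussian series~\cite[Theorem~4.1]{Tro} gives
$\Pr(\|X(g')\|\ge\Lambda)\le2He^{-\Lambda^2/2}=1/2$. Independently,
$\theta\ge2\Lambda/\varepsilon$ with probability $(4H)^{-O(1/\varepsilon^2)}$. Suppose
that $\|X(g')\|\le\Lambda$ and $\theta\ge2\Lambda/\varepsilon$. Comparing $f$ with
$f_*$ gives $\theta\,a^T\pE[f^2x]+\Lambda\ge\theta\|u_*\|-\Lambda$. So
$\|\pE[f^2x]\|\ge\|u_*\|-\varepsilon\ge1-2\varepsilon$.
\end{proof}

An approximate normal is made exact by a linear program, in the spirit of~\cite{SWW}.

\begin{lemma}\label{lem:exact}
Let $\|u-x^{(j)}\|\le\rho^2$ and $S_u=\{i:|u^Tm_i|\le\rho\}$. Then the problem
\begin{equation}\label{eq:LP}
\min_x\ \sum_{i\in S_u}|x^Tm_i|\quad\text{subject to}\quad u^Tx=1
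\end{equation}
has a unique solution, which is a multiple of $x^{(j)}$.
\end{lemma}

\begin{proof}
Let $Z=\{i:\Omega_{ji}=0\}$. At most $\rho^2n$ columns satisfy
$|(u-x^{(j)})^Tm_i|\ge\rho$. Any other column in the symmetric difference
$S_u\triangle Z$ has $|V_{ji}|<2\rho$. By (R2), $|S_u\triangle Z|\le3K\rho n$.

Let $x$ be a unit vector orthogonal to $u$. Its distance to the line $\R x^{(j)}$ is at
least $1/2$. Subtracting a multiple of $x^{(j)}$ makes $w_j=0$ and does not change
$x^Tm_i$ for $i\in Z$. So (d) gives $\sum_{i\in Z}|x^Tm_i|\ge n/(2A^3)$. Move from the
feasible multiple of $x^{(j)}$ by $sx$, with $s>0$. The objective increases by at
least
\[
s\Big(\sum_{i\in Z}|x^Tm_i|-\sum_{i\in S_u\triangle Z}|x^Tm_i|\Big)
\ge sn\Big(\frac1{2A^3}-\sqrt{3K\rho}\Big)>0 .
\]
Here we used Cauchy--Schwarz with $\En(x^Tm)^2=1$, and then $3K\le A/4$.
\end{proof}

\begin{algorithm}[ht]
\caption{Exact recovery with a fixed proportion of zeros}\label{alg:main}
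\begin{enumerate}[1/]
\item Whiten $M$, and set $\mathcal U=\emptyset$.
\item Look for a pseudo-expectation of degree $d_0+2h$ for~\eqref{eq:sys} together with
the inequalities $u^Tx\le1-6\varepsilon$, $u\in\mathcal U$. If there is none, go to
step~4.
\item Repeat the experiment of Lemma~\ref{lem:round} until $u=\pE[f^2x]$ has norm at
least $1-2\varepsilon$. Add $u$ to $\mathcal U$, and return to step~2.
\item Solve~\eqref{eq:LP} for every $u\in\mathcal U$. Let $\mathcal L$ be the list of
solutions.
\item Scan $\mathcal L$ by decreasing number of zeros of $x^TM$, and keep each vector
that is independent of those already kept. Use them as the rows of $D'^{-1}$, set
$B'=D'^{-1}M$, and undo the whitening in $D'$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
There is an absolute constant $C$ with the following property. Let $M=DB$ follow the
random-zero model with $n\ge r^{A^C}$, where $A=6K/\alpha$. With probability at least
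$1-1/r$ over $\Omega$, Algorithm~\ref{alg:main} runs in expected time
$r^{A^C}n^{O(1)}$, and:
\begin{enumerate}[(i)]
\item $\mathcal L$ contains a normal to every hyperplane of $D$, and $B'$ has at least
as many zeros as $B$;
\item if $V$ lies outside a fixed set of Lebesgue measure zero, then $(D,B)$ is the
essentially unique factorization of $M$ with $r$ atoms and the largest number of
zeros, and $(D',B')$ equals $(D,B)$ up to permutation and scaling.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Running time.} Each $u\in\mathcal U$ is the mean of a pseudo-expectation of
degree at least $d_0$. If $u'$ is added after $u$, then $u^Tu'\le1-6\varepsilon$, so
\[
\|u-u'\|^2\ge2(1-2\varepsilon)^2-2(1-6\varepsilon)\ge4\varepsilon .
\]
By Lemma~\ref{lem:LO}, $z(u)$ is within $\sqrt\eta$ of the $\ell_1$ ball of radius
$A^2/\tau$ in $\R^{r+1}$. We cover this ball by Maurey's argument. Each of its points
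is the mean of a random vertex, and is therefore within $\sqrt\eta$ of an average of
$k=\lceil A^4/(\tau^2\eta)\rceil$ vertices. Two elements of $\mathcal U$ that lead to
the same average would satisfy $\|u-u'\|^2\le16A^2\eta=\varepsilon$. Hence
$|\mathcal U|\le(2r+2)^k$. Together with Lemma~\ref{lem:round}, this bounds the
expected running time.

\emph{Proof of (i).} When step~2 fails, Lemma~\ref{lem:feas} shows that each $x^{(j)}$
violates an added inequality. So some $u\in\mathcal U$ has
$\|u-x^{(j)}\|^2\le12\varepsilon=\rho^4$, and by Lemma~\ref{lem:exact} a multiple of
$x^{(j)}$ is in $\mathcal L$. Step~5 is the greedy algorithm for a basis of maximum
weight, so $B'$ has at least as many zeros as $B$.

\emph{Proof of (ii).} Fix $\Omega$, a set $J$ of rows, and $|J|$ columns in each of
which $\Omega$ has a nonzero entry in $J$. Suppose that some $w$ with support $J$ is
orthogonal to these columns of $B$. Then $|J|$ entries of $V$ are rational functions
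of the other entries and of $|J|-1$ ratios of entries of $w$. Such matrices $V$ form a
null set. We exclude the union of these finitely many null sets.

Now let $w$ have support $J$ with $|J|\ge2$. Apart from the columns where $\Omega$
vanishes on all of $J$, the vector $w^TB$ has at most $r-1$ zeros. By (a), it has fewer
zeros than each row of $B$ indexed by $J$. Any other factorization has coefficient
matrix $GB$ with $G$ invertible, and after a permutation of its rows $G$ has a nonzero
diagonal. Row $j$ of $GB$ then has at most as many zeros as row $j$ of $B$. Equality
for all $j$ forces $G$ to be diagonal. Combined with (i), this proves (ii).
\end{proof}

\subsubsection{Tightness of Theorem~\ref{thm:alg}}

The hard instances of Theorem~\ref{thm:hard} do not follow the random-zero model. The
next result shows that the dependence on $\alpha$ cannot be made polynomial within that
model either. In \emph{learning parity with noise} (LPN), one must find
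$\sigma\in\{0,1\}^\kappa$ from samples $(\omega,y)$, where $\omega$ is uniform in
$\{0,1\}^\kappa$ and $y=\sigma^T\omega+e\bmod2$, with an independent bit $e$ that
equals $1$ with probability $1/4$.

\begin{proposition}
Fix $\gamma>0$. Suppose that, for $K=50$ and $\alpha=r^{-\gamma}$, a list containing
normals to all hyperplanes of $D$ can be computed in polynomial time, with probability
at least $1/2$, whenever $n$ exceeds a fixed polynomial in $r$. Then LPN can be solved
in polynomial time.
\end{proposition}

\begin{proof}
Let $s_j=1-2\sigma_j$. Given a sample, draw uniform signs $\theta\in\{\pm1\}^\kappa$.
Draw $X$ uniformly among the $\kappa$ integers in $(-2\kappa,2\kappa]$ that are
congruent to $\sum_j\theta_j+2y$ modulo $4$. Output the column $(a,c)$, where
$a=\omega\circ\theta$ and $c=X-\sum_{j:\,\omega_j=0}\theta_j$.

Put $v_j=\theta_j$ if $\omega_j=1$, and $v_j=s_j\theta_j$ otherwise. Then $v$ is uniform
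and independent of $\omega$, and
\[
a=\omega\circ v,\qquad c-s^Ta=X-s^Tv,\qquad X\equiv s^Tv+2e\pmod 4 .
\]
Given $(v,\omega)$, the law of $c-s^Ta$ depends only on $v$, and it gives mass exactly
$3/(4\kappa)$ to $0$. So $(a,\,c-s^Ta)$ has the law of $(v,v_{\kappa+1})$ with
independent random zeros, where $v_{\kappa+1}$ follows that law conditioned to be
nonzero.

Append independent rows of masked signs until $r=\lceil\kappa^{2/\gamma}\rceil$. Scale
the rows of signs by $1/2$ and row $\kappa+1$ by $1/(6\kappa)$. The nonzero integer
$v_{\kappa+1}$ has absolute value at most $3\kappa$, and takes each value with
probability at most $2/\kappa$. The scaled values have covariance at most $I/2$. By
Chebyshev's inequality, they form a $50$-regular matrix with high probability when $n$
is a large enough polynomial. The hyperplane $c=s^Ta$ is a hyperplane of the
dictionary, and it reveals $\sigma$. Each candidate in the list can be tested on fresh
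samples.
\end{proof}

\section{Conclusion and Further Work}\label{sec:conc}

A single zero per column can determine a complete dictionary. We have shown that
finding it is at least as hard as LWE as long as the proportion of zeros is
polynomially small, under the exact identifiability condition of Cohen and Gillis and
with nonnegative factors. In contrast, any fixed proportion of randomly placed zeros
allows exact recovery in polynomial time for generic regular values, with no
independence between them.

Three questions remain. First, our results do not decide whether
condition~\eqref{eq:CG} alone permits a polynomial-time algorithm when $\ell/r$ is
constant. Second, the exponent in Theorem~\ref{thm:alg} is very large, so
Algorithm~\ref{alg:main} is not a practical method; the best dependence on $\alpha$ is
unknown, and so is the need for (R1) and (R3). Third, we have only treated exact data.
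With noise, the final count of zeros would have to be replaced by a stable test.

\end{document}
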